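# Listing the Maximal Sets of the Planar p-Centre Problem—An Output-Sensitive Algorithm

Claude

*Autonomous unpublished manuscript*

Given $n$ weighted demand points in the plane and a value $F_0$, a maximal set is a set of demand points that one facility can serve at weighted Euclidean distance below $F_0$, and that cannot be enlarged. We show that all $m$ maximal sets can be listed in $O(n^{1+\varepsilon}\sqrt m)$ real-arithmetic operations for any fixed $\varepsilon>0$, each set being given by its difference from the preceding one. For this form of output the bound is optimal in the worst case up to the factor $n^{\varepsilon}$, even with equal weights.

## INTRODUCTION

LET $N=\{1,\dots,n\}$ index the demand points, and let $D_i(X)$ be the Euclidean distance from $X$ to demand point $i$, multiplied by a weight $w_i>0$. For $I\subseteq N$ put

$$F(I)=\min_X\ \max_{i\in I} D_i(X).$$

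Given $F_0>0$, the set $I$ is *maximal* if $F(I)<F_0$ and no proper superset of $I$ has this property. Drezner's optimal algorithm for the $p$-centre problem [1] repeatedly generates the maximal sets and asks whether $p$ of them cover $N$. Their number $m$ ranges from 1 up to order $n^2$. In his experiments with 50 points it never exceeded 154. We ask whether the maximal sets can be found faster when there are few of them.

Let $K_i=\{X \mid D_i(X)<F_0\}$. This is an open disc, and $F(I)<F_0$ exactly when the discs $K_i$, $i\in I$, have a common point. Let $\kappa$ be the number of pairs of boundary circles that meet.

Drezner's procedure examines order $n^3$ candidates, and his algorithm was later accelerated in practice by Callaghan, Salhi and Nagy [2]. Better worst-case bounds come from visiting all crossings of the circles, as in the algorithms for covering the most demand with one facility [3,4]. For equal weights, Jang and Choi [5] locate the maximal sets in this way in $O((n+\kappa)\log n)$ time. For any weights, the whole arrangement of circles can be built in $O(n\log n+\kappa)$ expected time [6]. These are the best bounds that we know of, and they can be quadratic even when $m$ is small.

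Writing out each set in full may take order $nm$ symbols, so we use the following form of output. A *listing* starts with the empty set and makes a sequence of *changes*, each inserting or deleting one demand point. At certain moments it announces the current set. It must announce every maximal set once, and no other set.

For any fixed $0<\varepsilon<1$ and arbitrary positive weights, we construct a listing deterministically in time

$$O\!\left(n^{1+\varepsilon}+\kappa^{(1+\varepsilon)/2}\,m^{(1-\varepsilon)/2}\right). \tag{1}$$

Up to factors $n^\varepsilon$, the term $\kappa$ is thus replaced by the geometric mean of $\kappa$ and $m$. The bound (1) is always $O(n^{1+\varepsilon}\sqrt m)$ and always $O(n^2)$. The listing makes $O(n\sqrt m)$ changes, and we show that this many can be necessary.

The main step is a test that decides, in nearly linear time, whether a given region contains the whole common part of the discs of some maximal set. We express the answer by a shallow formula of unions and intersections of plane sets. When the answer is no, we prove that every intermediate set has a short boundary. If the evaluation takes too long, the answer must therefore be yes.

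## MAXIMAL SETS AND SINKS

As usual in computational geometry, an algebraic operation on a bounded number of circles is taken to cost constant time.

Shrinking the open discs by sufficiently small amounts does not change which subfamilies intersect, and does not increase $\kappa$. We shrink them by infinitesimals of different orders, handled symbolically [7]. Thus we may assume that no two circles touch or coincide, and that no three pass through one point.

The circles divide the plane into vertices, edges and open faces. This subdivision is their *arrangement*. It has at most $n(n-1)+2$ faces. The set $I(X)=\{i\mid X\in K_i\}$ is constant on each face $Q$, and we denote it there by $I(Q)$.

**Definition 1: sink**

A face is a *sink* if, along each of its edges, it lies inside the circle carrying that edge.

The name and the following observation appear, for translates of a convex set, in Jang and Choi [5].

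**Lemma 1:**

The map $Q\mapsto I(Q)$ is a bijection from the sinks to the maximal sets. Every sink satisfies $Q=\bigcap_{i\in I(Q)}K_i$.

*Proof:*

Let $Q$ be a sink and $P=\bigcap_{i\in I(Q)}K_i$. The boundary of $Q$ lies on circles of $I(Q)$, so it misses $P$. Since $P$ is connected and contains $Q$, we have $P=Q$. No other disc meets $Q$, so $I(Q)$ is maximal.

Conversely, let $I$ be maximal. The open convex set $\bigcap_{i\in I}K_i$ misses all other discs, and hence all circles. Its boundary lies on circles of $I$. It is therefore a face, and a sink. □

**Definition 2: window**

A *window* is a closed region $\Delta$ bounded by a simple closed curve $\Gamma$ made of a bounded number of segments and circular arcs. We require that $\Gamma$ avoid the vertices of the arrangement, and meet the circles only in proper crossings away from the ends of its pieces.

We use two known results.

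*Property 1* (zone theorem [8–10]): In an arrangement of $k\ge2$ circles or circular arcs, the faces meeting $\Gamma$ have $O(k\log k)$ vertices and edges altogether. They can be constructed in $O(k\log^3k)$ time.

The published bounds are slightly stronger. When applying this property, we merge arcs that overlap on one circle. An arc that ends on another arc may be prolonged slightly, which splits no face.

*Property 2* (Janiszewski's theorem [11]): Let two compact plane sets each have a connected complement. If their intersection is connected or empty, their union has a connected complement.

## TESTING A WINDOW FOR A SINK

Fix a window $\Delta$. We are given a list of $s$ circles that includes all those meeting $\Delta$, and we put $L=\log(s+2)$.

If circle $i$ lies wholly in $\Delta$, so does $K_i$, and so does the sink of any maximal set containing $i$. If no circle meets $\Delta$, then $\Delta$ contains no sink. In Lemmas 2–6 we exclude these two cases.

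The circles then meet $\Delta$ in $O(s)$ arcs with ends on $\Gamma$, which we call *chords*. A chord $c$ divides $\Delta$ into two closed regions, each bounded by $c$ and an arc of $\Gamma$. The *side* $H_c$ is the region that adjoins $c$ from the inside of its circle. Note that $H_c$ need not be contained in the disc, since a circle may have several chords. For $X\in\Delta$ let

$$S(X)=\{c\mid X\in H_c\}.$$

**Definition 3: monotone set**

A set is *monotone* if it is empty or can be obtained from sides by unions and intersections.

If $A$ is monotone, $X\in A$ and $S(X')\supseteq S(X)$, then $X'\in A$. This determines the shape of $A$ near a crossing of two chords $c,c'$. There it is empty, or is a full neighbourhood, or agrees with one of

$$H_c,\qquad H_{c'},\qquad H_c\cap H_{c'},\qquad H_c\cup H_{c'}.$$

In the last two cases we call the crossing a *corner* of $A$. Near the end of a chord $c$, the set $A$ is empty or agrees with $H_c$ or $\Delta$.

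Thus $A$ is a surface with boundary. Each of its components has a non-empty connected interior, and a component that meets $\Gamma$ contains an arc of $\Gamma$.

The *arcs of $A$* are the maximal subarcs of chords on its boundary. They end at corners or on $\Gamma$. The *size* $|A|$ is one plus their number. We store a monotone set by its boundary, in $O(|A|)$ space.

**Lemma 2:**

If some component of a monotone set misses $\Gamma$, then $\Delta$ contains a sink.

*Proof:*

Let $E$ be such a component of $A$. Membership in $A$ is constant on each of the pieces into which the chords cut $\Delta$. The pieces in $E$ do not reach $\Gamma$, so they are faces of the arrangement. Choose among them a face $Q$ that lies in as many discs as possible.

Suppose that $Q$ lies outside the circle carrying one of its edges. Crossing this edge adds one chord to $S(X)$ and removes none. The piece beyond the edge is therefore in $A$, and hence in $E$. It lies in one more disc than $Q$, a contradiction. So $Q$ is a sink. □

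The ends of the chords divide $\Gamma$ into $t=O(s)$ open arcs. Choose points $Y_1,\dots,Y_t$, one from each arc, in cyclic order. Define the monotone set

$$U=\bigcap_{j=1}^{t}\ \ \bigcup_{c\,:\,Y_j\notin H_c}H_c. \tag{2}$$

**Lemma 3:**

The window contains a sink if and only if $U\neq\emptyset$.

*Proof:*

Every $Z\in\Gamma$ has $S(Z)=S(Y_j)$ for some $j$. (If $Z$ is an end of $c$, take the adjoining arc that lies in $H_c$.) Then $Z$ is not in the $j$th union in (2). Hence $U$ misses $\Gamma$, and if $U\ne\emptyset$, Lemma 2 gives a sink.

Conversely, let $Q\subseteq\Delta$ be a sink and let $X\in Q$. Fix $j$. Since $Q$ is open, $Y_j\notin Q$. By Lemma 1, some disc $K_i$ contains $X$ but not $Y_j$.

Join $X$ to $Y_j$ by a path in $\Delta$ that meets circle $i$ in finitely many proper crossings. The path leaves $K_i$ more often than it enters it. Consequently it crosses some chord $c$ of this circle outwards more often than inwards. For this chord, $X\in H_c$ and $Y_j\notin H_c$. As $j$ was arbitrary, $X\in U$. □

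### *Windows without sinks*

The next three lemmas bound the cost of operating on monotone sets when there is no sink in the window.

**Lemma 4:**

Suppose that $\Delta$ contains no sink. If the monotone sets $A_1,\dots,A_q$ have total size $k$, their intersection $A$ has size $O(kL)$. The constant does not depend on $q$.

*Proof:*

Consider the arrangement of all arcs of the sets $A_j$. After merging overlaps, there are at most $k$ arcs. There are also only $O(s^2)$ of them, since each ends at crossings or ends of chords.

The interior of a component of $A$ is connected and meets none of these arcs, so it lies in one face of their arrangement. By Lemma 2 the component meets $\Gamma$, and so contains an arc of $\Gamma$. The face therefore meets $\Gamma$.

Every corner of the component is a vertex of this face. By Property 1, $A$ has $O(kL)$ corners. Any other end of an arc of $A$ lies on $\Gamma$ and is an end of one of the given arcs, so there are at most $2k$ such ends. □

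**Lemma 5:**

Suppose that $\Delta$ contains no sink. If $k\ge1$ sides all miss one point $Y\in\Gamma$, their union has size $O(kL)$.

*Proof:*

Regard $\Gamma-\{Y\}$ as a line. Each of the sides meets it in a closed interval. Number the sides $H_1,\dots,H_k$ by the left ends of their intervals, and put $B_j=H_1\cup\dots\cup H_j$.

Every earlier interval that meets the $j$th interval contains its left end. Hence $B_{j-1}\cap H_j\cap\Gamma$ is an interval or is empty. By Lemma 2, every component of the monotone set $B_{j-1}\cap H_j$ meets $\Gamma$. So $B_{j-1}\cap H_j$ is connected or empty.

Each side has a connected complement in the plane. By Property 2 and induction, so has $B_k$. This complement contains $Y$ and misses the $k$ chords. It therefore lies in a single face of their arrangement, and that face meets $\Gamma$. All corners of $B_k$ are vertices of this face. Property 1 bounds their number, and the chords have only $2k$ ends. □

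**Lemma 6:**

Suppose that $\Delta$ contains no sink.

(i) If $A$ and $B$ are monotone and $|A|+|B|=k$, then $A\cap B$ and $A\cup B$ have size $O(kL)$ and can be constructed in $O(kL^2)$ time.

(ii) The intersection in Lemma 4 and the union in Lemma 5 can be constructed in $O(kL^4)$ time, provided that $k$ is bounded by a fixed polynomial in $s$.

*Proof:*

(i) Consider a point where an arc of $A$ meets an arc of $B$ on a different chord. Either it is an end of one of the two arcs, or it is a corner of $A\cap B$. By Lemma 4 there are $O(kL)$ such points. The overlay of the two boundaries therefore has size $O(kL)$. A plane sweep [12] constructs it in $O(kL^2)$ time, and both sets can be read from it.

(ii) Combine the sets in pairs, in $O(L)$ rounds. Each intermediate set is itself an intersection, or a union, of some of the original sets. Applying Lemma 4 or Lemma 5 directly to those original sets shows that the sets in any one round have total size $O(kL)$. By (i), a round costs $O(kL^3)$. □

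These constructions give the correct sets in every window. The absence of sinks is needed only for the bounds on size and time.

### *Evaluating the formula*

Written out, (2) may have order $s^2$ terms. We shorten it with a segment tree [12]. Each alternation of union and intersection costs logarithmic factors in size, so we keep the height of the tree bounded.

Fix an integer $h>1/\varepsilon$ and let $b=\lceil t^{1/h}\rceil$. Take an ordered tree of height $h$ with leaves $1,\dots,t$, in which each node has at most $b$ children.

For a chord $c$, the indices $j$ with $Y_j\notin H_c$ form a cyclic interval. This interval is the union of the leaf sets of at most $4bh$ nodes. Store $c$ at those nodes. Let $W_v$ be the union of the sides of the chords stored at node $v$, and define

$$U_v=\begin{cases}W_v & \text{if } v \text{ is a leaf},\\[4pt] W_v\ \cup \displaystyle\bigcap_{u\text{ child of }v}U_u & \text{otherwise.}\end{cases} \tag{3}$$

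By the distributive law, $U_{\rm root}$ is the intersection, over the leaves $j$, of the union of the sets $W_v$ on the path from the root to $j$. The chords stored on this path are exactly those with $Y_j\notin H_c$. Hence $U_{\rm root}=U$.

**Algorithm for testing a window**

*Step 1:* If a circle lies wholly in $\Delta$, answer yes. If no circle meets $\Delta$, answer no.

*Step 2:* Find the chords, sort their ends along $\Gamma$, and build the tree.

*Step 3:* Evaluate (3) from the leaves upwards by the constructions of Lemma 6. If this uses more than $C s^{1+\varepsilon}$ operations, stop and answer yes. The constant $C$ is chosen in the proof below.

*Step 4:* Answer yes if $U\neq\emptyset$, and no otherwise.

**Theorem 1:**

Fix $\varepsilon>0$. Given a window and a list of $s\ge1$ circles including all that meet it, the algorithm decides in $O(s^{1+\varepsilon})$ time whether the window contains a sink.

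*Proof:*

Step 1 was justified above, and Step 2 takes $O(sL+sb)$ time.

Suppose that there is no sink in $\Delta$. The sides stored at $v$ all miss $Y_j$ for any leaf $j$ in the subtree of $v$, so Lemma 5 applies to $W_v$. Let $e_v$ be one plus the number of chords stored at $v$. Lemmas 4, 5 and 6(i) give, for a constant $c_0$,

$$|U_v|\le c_0L^2\Big(e_v+\sum_{u\text{ child of }v}|U_u|\Big).$$

The sum of all $e_v$ is $O(sb)$, because $h$ is fixed. By induction on the height, the sum of all $|U_v|$ is $O(sbL^{2h+2})$. By Lemma 6 the evaluation takes

$$O(sbL^{2h+6})=O(s^{1+1/h}L^{2h+6})=O(s^{1+\varepsilon})$$

operations. Let $C$ be the constant in this last bound.

If the limit in Step 3 is exceeded, there must then be a sink. If it is not exceeded, $U$ has been computed, and the answer is correct by Lemma 3. □

## LISTING ALL MAXIMAL SETS

We use the test to prune a recursive subdivision of the plane. The subdivision is Chazelle's hierarchy of cuttings [13], in the version for circles given by Wang [14, Theorem 1 and its extension in the appendix].

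*Property 3:* For each fixed $0<\delta<1$ there are a constant $\rho>1$ and a tree of *cells* as follows.

(a) The root is a box with all the circles in its interior. A cell is bounded by at most two vertical segments, a top and a bottom, the last two being segments or circular arcs. Each cell other than a leaf is divided into a bounded number of children with disjoint interiors.

(b) The *list* of a cell consists of the circles meeting its interior. At level $l$ it has $O(n/\rho^l)$ members. Leaves have empty lists.

(c) Level $l$ has $O(\rho^{(1+\delta)l}+\kappa\rho^{2l}/n^2)$ cells.

(d) The tree is built cell by cell. The children of a cell at level $l$, with their lists, are computed from its list in $O(n/\rho^l)$ time.

A cell $\sigma$ need not be a window, because its boundary may run along a circle. Move its vertical sides inwards by an infinitesimal amount, and then translate its top and bottom inwards by a still smaller amount. This gives a window $\Delta(\sigma)$ in the interior of $\sigma$, with boundary $\Gamma(\sigma)$. A sink lies in $\Delta(\sigma)$ exactly when its closure lies in the interior of $\sigma$.

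The cells whose windows contain a given sink therefore form a path from the root. We say that the sink *belongs* to the last cell on this path. A cell is *active* if its window contains a sink. An active cell has a non-empty list and so is not a leaf.

**Lemma 7:**

A sink $Q$ belongs to $\sigma$ if and only if $Q\subseteq\Delta(\sigma)$ and $Q$ meets $\Gamma(\tau)$ for some child $\tau$ of $\sigma$.

*Proof:*

Suppose that $Q$ belongs to $\sigma$. Being open, it meets the interior of some child $\tau$, and hence meets $\Delta(\tau)$. It is connected and is not contained in $\Delta(\tau)$, so it meets $\Gamma(\tau)$.

Conversely, an open set that meets $\Gamma(\tau)$ is not contained in $\Delta(\tau)$. Nor is it contained in the window of another child, since those windows are disjoint from $\Delta(\tau)$. □

The algorithm moves a point $X$ and maintains $I(X)$ as the current set. It begins by visiting the root, with $X$ inside the box and outside all discs. Throughout the visit to a cell, $X$ stays in the interior of that cell.

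**Algorithm for visiting an active cell $\sigma$**

*Step 1:* Construct the children of $\sigma$ and their lists.

*Step 2:* In the arrangement of the circles on the list of $\sigma$, construct the faces that meet $\Gamma(\tau)$ for some child $\tau$. Keep those that lie in $\Delta(\sigma)$ and satisfy Definition 1. Remove duplicates by sorting on leftmost points. For each remaining face, mark one of its points on one of the curves $\Gamma(\tau)$.

*Step 3:* For each child $\tau$, perform Steps 4–6.

*Step 4:* Move $X$ to a point of $\Gamma(\tau)$. Update $I(X)$ by checking the circles on the list of $\sigma$.

*Step 5:* Sort the crossings and marked points along $\Gamma(\tau)$, and move $X$ once round this curve. Make one change at each crossing, and announce $I(X)$ at each marked point.

*Step 6:* Test $\Delta(\tau)$ by Theorem 1. If it contains a sink, visit $\tau$.

**Theorem 2:**

Fix $0<\varepsilon<1$. For arbitrary positive weights, the algorithm produces a listing of the $m$ maximal sets in time (1), with $O(n\sqrt m)$ changes. It need not know $m$ in advance. For every $1\le k\le m$, it announces the first $k$ sets within the bound (1) with $k$ in place of $m$.

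*Proof:*

Exactly the active cells are visited. A circle that is not on the list of $\sigma$ misses the interior of $\sigma$. Therefore Step 4 updates $I(X)$ correctly. For the same reason, the faces contained in $\Delta(\sigma)$ are the same for the list as for all $n$ circles. By Lemma 7, Step 2 keeps exactly the sinks belonging to $\sigma$. By Lemma 1, every maximal set is announced once, and nothing else is announced.

Put $s_l=n/\rho^l$. By Properties 1 and 3 and Theorem 1, a visit at level $l$ takes $O(s_l^{1+\varepsilon})$ time and makes $O(s_l)$ changes, not counting the visits to its children. The windows on one level are disjoint, so at most $m$ cells on that level are active.

Take $\delta=\varepsilon/2$ in Property 3. Up to a constant factor, the total time is at most

$$\sum_l \rho^{(1+\varepsilon/2)l}s_l^{1+\varepsilon}\ +\ \sum_l\min\{\kappa s_l^{\varepsilon-1},\ m s_l^{1+\varepsilon}\}. \tag{4}$$

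The first sum is $n^{1+\varepsilon}\sum_l\rho^{-\varepsilon l/2}=O(n^{1+\varepsilon})$. The terms of the second decrease geometrically on both sides of $s_l=\sqrt{\kappa/m}$. Their sum is therefore $O(\kappa^{(1+\varepsilon)/2}m^{(1-\varepsilon)/2})$. This proves (1).

Since $\kappa\le n^2$, level $l$ has $O(\rho^{2l})$ cells. The number of changes is thus of order at most

$$\sum_l\min\{\rho^{2l},m\}\,n/\rho^l=O(n\sqrt m).$$

Finally, every completed visit has announced a set, either directly or in a descendant. By the $k$th announcement, at most $k+1$ cells have therefore been entered on each level. The estimate (4) then applies with $k+1$ in place of $m$. □

## LOWER BOUNDS

If a point of every sink is already known, an order with few changes can also be obtained from the spanning paths of low crossing number of Chazelle and Welzl [15]. Theorem 2 finds the sinks as well. We now show that no order does better in the worst case. The construction repeats the points of a grid pattern like the one used by Jang and Choi [5] to obtain order $n^2$ maximal sets.

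**Theorem 3:**

For all integers $k\ge2$ and $n\ge4k$, there is an instance with $n$ distinct demand points, equal weights and $k^2\le m\le16k^2$, for which every listing makes at least $n\sqrt m/22$ changes.

*Proof:*

Take unit weights, $F_0=1$ and $\eta=1/(4k^2)$. Begin with the $4k$ points

$$A_j^{\pm}=\big(j\eta\pm(1-\eta/4),\,0\big),\qquad B_j^{\pm}=\big(0,\,j\eta\pm(1-\eta/4)\big),\qquad j=1,\dots,k.$$

Since $(1-\eta/4)^2+k^2\eta^2<1$, a facility at $(j\eta,l\eta)$ serves the four points $A_j^\pm,B_l^\pm$. Choose a maximal set $I_{jl}$ containing them.

For $j<j'$, the disc about $A_j^-$ lies in $x<j\eta+\eta/4$, and the disc about $A_{j'}^+$ lies in $x>j'\eta-\eta/4$. These discs are disjoint, and the same holds for the corresponding points $B$. Hence any two of the $k^2$ sets $I_{jl}$ differ in at least two points. Counting faces gives $m\le16k^2$.

Lower $F_0$ slightly, so that the maximal sets are unchanged and no subset has $F(I)=F_0$. Replace each point by at least $q=\lfloor n/(4k)\rfloor$ distinct copies very close to it, making $n$ points in all. A set of copies can be served by one facility exactly when their originals can. Thus $m$ is unchanged, and any two sets $I_{jl}$ now differ in at least $2q$ points.

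Every listing passes through all these sets. It therefore makes at least

$$2q(k^2-1)\ \ge\ \frac{3nk}{16}\ \ge\ \frac{3n\sqrt m}{64}\ \ge\ \frac{n\sqrt m}{22}$$

changes. □

Theorem 3 depends on the form of the output. There is also an obstacle to merely counting the maximal sets in time close to $n+m$. *Hopcroft's problem* asks whether any of $k$ distinct points lies on any of $k$ lines. The best bound that we know for it is $O(k^{4/3})$ [16], and there is a matching lower bound for a restricted class of algorithms [17].

**Theorem 4:**

Suppose that an algorithm computes $m$ for every weighted instance, and runs within a known time $T(n)$ whenever $m\le n$. Then Hopcroft's problem for $k$ points and $k$ lines $y=ax+b$, all with integer data, can be solved in $O(k+T(3k+2))$ time.

*Proof:*

Let $M\ge1$ bound the absolute values of the data, and put $\eta=1/(8M)$. Add the point $P_0=(0,M+1)$, which is above all the lines. Each of the $k+1$ points is either on a given line or at distance at least $1/(2M)=4\eta$ from it.

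Any family of discs can be obtained by a choice of demand points and weights, so we describe only the discs. For each line $\ell$, take the disc $G_\ell$ of radius $128M^3$ that touches $\ell$ from above on the $y$-axis. For each point $P$, take the disc $E_P$ of radius $\eta$ about $P$. Inside it, take the disc $E'_P$ of radius $\eta/(8M)$ about $P-(0,\eta/2)$. There are $n=3k+2$ discs, and the discs $E_P$ are pairwise disjoint.

All the small discs lie within distance $4M$ of each point of contact. Within this distance, $G_\ell$ contains every point above $\ell$ whose distance from $\ell$ exceeds $\eta/2$.

If there is no incidence, each $G_\ell$ either contains $E_P$ or misses it, and all of them contain $E_{P_0}$. There is then exactly one maximal set for each point, and $m=k+1$.

If $P$ lies on $\ell$, then $G_\ell$ meets $E_P$ but misses $E'_P$. A maximal set containing $G_\ell$ and $E_P$ contains none of the $k+1$ pairwise disjoint discs $E'$. Each of these lies in a maximal set of its own, so $m\ge k+2$.

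Run the algorithm for $T(n)$ steps. There is no incidence exactly when it returns $k+1$ within that time. □

## THE SET-COVERING PROBLEM AND THE MODIFIED PROBLEM

Let $J_1,\dots,J_m$ be the maximal sets in the order announced. Drezner's covering problem [1] selects $p$ of them by variables $u_j\in\{0,1\}$, subject to $\sum_{j:\,i\in J_j}u_j\ge1$ for every $i$. Its matrix can have order $nm$ non-zero entries.

**Corollary 1:**

In time (1) one can construct an equivalent program, with the same linear relaxation in the variables $u_j$, that has $O(n\sqrt m)$ non-zero coefficients.

*Proof:*

Introduce partial sums by $z_0=0$ and $z_j-z_{j-1}=u_j$. The indices $j$ with $i\in J_j$ form blocks $[\alpha,\beta]$ of consecutive integers, which can be read from the listing. Replace the constraint for $i$ by

$$\sum_{[\alpha,\beta]}(z_\beta-z_{\alpha-1})\ge1.$$

Each block requires an insertion, so there are $O(n\sqrt m)$ blocks in all. The remaining constraints have $O(m)$ coefficients, and $m=O(n\sqrt m)$. □

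The modified one-centre problem [3] assigns a positive importance to each demand point. It seeks a location $X$ maximizing the total importance of the points with $D_i(X)\le F_0$.

**Corollary 2:**

An optimal set of demand points for the modified one-centre problem can be found in time (1). Here $m$ counts the sets that are maximal subject to $F(I)\le F_0$.

*Proof:*

Enlarge the discs infinitesimally instead of shrinking them. The maximal sets are then those for the weak inequality. Every optimal set is one of them, because the importances are positive. Update the total importance at each change in the listing, and note the best announcement. A second pass recovers that set. □

These bounds are asymptotic, and we have not implemented the algorithm. They concern the construction of the covering problem, not the time needed to solve it. For counting the maximal sets without listing them, a gap remains. When $m$ is of order $n$, Theorem 2 gives $O(n^{3/2+\varepsilon})$, while Theorem 4 gives evidence only against exponents below $4/3$.
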